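# A Short Proof of the Guarantee for Active Level Set Estimation on a Continuous Search Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation asks where an expensive black-box function lies above or below a threshold. Ngo, Nguyen, Phan-Trong and Gupta introduced the C2LSE algorithm for this task on continuous search spaces, and bounded the number of iterations it needs to become confident and accurate. We give a short, self-contained proof of their guarantee with the same constants. A single unresolved point forces every query so far to have had a large variance, which makes one determinant larger than the budget condition permits. The proof needs no sum of variances, averaging, discretization or smoothness of the kernel. The original confidence statement rests on an approximation that fails at the threshold, so we prove it in an exact form and show why this is necessary. With at most a factor of four in the budget condition, we also obtain the accuracy guarantee at every later iteration.

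## 1. Introduction

Many design and testing tasks require the region in which a costly function $f$ exceeds a threshold $h$. In the active *level set estimation* (LSE) problem, a learner tries to find this region from few noisy evaluations. Ngo et al. (2024) proposed C2LSE, which works directly on a continuous search space. Their guarantee has two parts: after a number of iterations governed by the maximum information gain, the classification is confident (their first theorem) and $2\epsilon$-accurate (their second). This paper simplifies the proof of that guarantee.

**Related Works**

The only earlier proof for C2LSE that we know of is the original one. It has five steps:

1. Bound the sum of the queried variances, by reference to Lemma 5.4 of Srinivas et al. (2010).
2. Apply Cauchy–Schwarz to bound the average acquisition value.
3. Use Lipschitz continuity and ever finer grids to argue that the acquisition values tend to zero.
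4. Compare the last value with the average, and pass to confidence through an approximation.
5. Analyze the unclassified points separately to obtain accuracy.

The closest simplification of an LSE analysis is Theorem 2 of Hayashi et al. (2022), which refines Gotovos et al. (2013). It argues by contradiction from the fact that an unclassified query has a large variance. That result concerns finite sets, nested confidence intervals and permanent labels, none of which C2LSE has. We borrow its strategy of contradiction.

Our only tool for the guarantee is the product formula for the information gain (Srinivas et al., 2010, Lemma 5.3), which we reprove. Using it to count the queries of large variance is the idea behind the *elliptical potential count lemma* (Gales et al., 2022, Lemma 7; Flynn and Reeb, 2024, Lemma D.9). Iwazaki (2025) combines that lemma with the deletion of queries and mentions LSE as an application. These ingredients are known. Our point is that one application of them replaces steps 1–4 and also settles the unclassified points of step 5.

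For continuous spaces, Inatsu et al. (2024) bound the expected loss of the final estimate, with a different algorithm and a different loss.

The contributions of this paper are the following:

- We derive the confidence and accuracy guarantees, with the original constants, from one determinant (Sections 4.1 and 4.2).
- We make the confidence statement exact, and show that its most literal reading is false (Remark 1).
- We prove convergence without grids, and extend the accuracy guarantee to all sufficiently large fixed budgets (Section 4.3). The main proof does not use that section.

## 2. Background

**Gaussian Process.** Let $f$ be drawn from a centered Gaussian process (GP) on $S\subset\mathbb R^d$ with kernel $k$. We assume $k(x,x)\le1$, which includes the unit prior variance of the original analysis. A query at $x_t$ returns $y_t=f(x_t)+\eta_t$, where the $\eta_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$, and $\sigma>0$. Each query may depend on the earlier data. Given $D_t=(x_i,y_i)_{i\le t}$, the value $f(x)$ is Gaussian with mean and variance

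$$
\begin{aligned}
\mu_t(x)&=\mathbf k_t(x)^\top(K_t+\sigma^2I)^{-1}\mathbf y_t,\\
\sigma_t^2(x)&=k(x,x)-\mathbf k_t(x)^\top(K_t+\sigma^2I)^{-1}\mathbf k_t(x),
\end{aligned}\tag{1}
$$

where $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$, $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf y_t=[y_i]_{i\le t}$.

The variance depends only on the query locations and is at most $1$. For fixed locations, it is the least mean squared error of a linear predictor of $f(x)$ from $\mathbf y_t$. Deleting queries therefore cannot decrease it.

## 3. The C2LSE Method

### 3.1 Problem Statement

**Active Level Set Estimation Problem.** For a threshold $h$, estimate $H=\{x\in S:f(x)>h\}$ and $L=\{x\in S:f(x)<h\}$ with few queries.

Fix $\epsilon,\beta>0$. The algorithm of Ngo et al. (2024) uses the acquisition function

$$
a_t(x)=\frac{\sigma_{t-1}(x)}{\max(\epsilon,|\mu_{t-1}(x)-h|)}.\tag{2}
$$

**Algorithm 1 (C2LSE).** At iteration $t=1,2,\dots$, form the labels

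$$
\begin{aligned}
\hat H_t&=\{x:\mu_{t-1}(x)-\beta\sigma_{t-1}(x)>h\},\\
\hat L_t&=\{x:\mu_{t-1}(x)+\beta\sigma_{t-1}(x)<h\},\\
\hat M_t&=S\setminus(\hat H_t\cup\hat L_t).
\end{aligned}
$$

Either stop and return them, or query $x_t\in\arg\max_{x\in S}a_t(x)$ and continue. A maximizer is assumed to exist and to be chosen measurably.

The labels of iteration $T$ thus use $T-1$ observations. This agrees with the loop and the proofs of Ngo et al., although their output line writes the index as $T$. As in their proofs, the guarantee for a run of at least $T$ iterations is attained at iteration $T$. Theorem 3 treats later iterations.

**Definition 1.** Let $\Phi$ be the standard normal CDF. The *confidence* at $x$ in iteration $t$ is

$$
\mathrm{Conf}_t(x)=\big|P(f(x)>h\mid D_{t-1})-P(f(x)<h\mid D_{t-1})\big|.
$$

The *$\epsilon$-confidence* is $\mathrm{Conf}^{\,\epsilon}_t(x)=2\Phi(1/a_t(x))-1$, with $1/0=\infty$.

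When $\sigma_{t-1}(x)>0$, we have $\mathrm{Conf}_t(x)=2\Phi\big(|\mu_{t-1}(x)-h|/\sigma_{t-1}(x)\big)-1$. The two notions coincide wherever $|\mu_{t-1}(x)-h|\ge\epsilon$. The original proof bounds the second and treats it as approximately equal to the first.

## 4. Theoretical Analysis

We prove one lemma and deduce both parts of the guarantee from it.

### 4.1 Preliminaries

For fixed locations, $\mathbf y_T$ is Gaussian with covariance $K_T+\sigma^2I$, and given $f$ its covariance is $\sigma^2I$. The information gain is the difference of the two entropies, namely $\frac12\log\det(I+\sigma^{-2}K_T)$.

**Definition 2.** The *maximum information gain* is

$$
\gamma_T=\sup_{x_1,\dots,x_T\in S}\tfrac12\log\det(I+\sigma^{-2}K_T).
$$

**Lemma 1.** *Let $s>0$. If a sequence of queries has $\sigma_{t-1}(x_t)\ge s$ at $T$ distinct indices $t$, then*

$$
2\gamma_T\ge T\log(1+\sigma^{-2}s^2).
$$

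*Proof.* Deleting the other queries cannot decrease these variances, so we may take the indices to be $1,\dots,T$. By (1), the Schur complement of $I+\sigma^{-2}K_{t-1}$ in $I+\sigma^{-2}K_t$ is $1+\sigma^{-2}\sigma_{t-1}^2(x_t)$. Hence

$$
e^{2\gamma_T}\ge\det(I+\sigma^{-2}K_T)=\prod_{t=1}^T\big(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\big)\ge(1+\sigma^{-2}s^2)^T.\qquad\blacksquare
$$

### 4.2 Theoretical results

Put $C_1=2/\log(1+\sigma^{-2})$. Conditions (3) and (4) below are exactly those of Ngo et al. (2024).

**Theorem 1.** *Suppose that*

$$
\frac{T}{\gamma_T}\ge\frac{\beta^2C_1}{\epsilon^2}\tag{3}
$$

*and*

$$
a_T(x_T)\le a_t(x_t)\quad\text{for all }t\le T.\tag{4}
$$

*Then every $x\in S$ satisfies one of the following:*

- *(a) $|\mu_{T-1}(x)-h|>\beta\sigma_{T-1}(x)$, so that $x\in\hat H_T\cup\hat L_T$ and $\mathrm{Conf}_T(x)>2\Phi(\beta)-1$;*
- *(b) $|\mu_{T-1}(x)-h|\le\beta\sigma_{T-1}(x)\le\epsilon$.*

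*In either case $a_T(x)\le1/\beta$ by (2). Thus $\mathrm{Conf}^{\,\epsilon}_T(x)\ge2\Phi(\beta)-1$ on all of $S$.*

*Proof.* Suppose that $x$ satisfies neither. Then $\beta\sigma_{T-1}(x)$ is at least $|\mu_{T-1}(x)-h|$ and exceeds $\epsilon$. So $a_T(x)\ge1/\beta$, and $s:=\epsilon/\beta<\sigma_{T-1}(x)\le1$. For every $t\le T$, by (2), (4) and the choice of $x_T$,

$$
\sigma_{t-1}(x_t)\ \ge\ \epsilon\,a_t(x_t)\ \ge\ \epsilon\,a_T(x_T)\ \ge\ \epsilon\,a_T(x)\ \ge\ s.
$$

Since $0<s<1$, Lemma 1 and the strict concavity of the logarithm give

$$
2\gamma_T\ \ge\ T\log(1+\sigma^{-2}s^2)\ >\ Ts^2\log(1+\sigma^{-2})\ =\ \frac{2T\epsilon^2}{\beta^2C_1}.
$$

This contradicts (3). $\blacksquare$

**Remark 1.** Read literally, the original statement asserts $\mathrm{Conf}_T(x)\ge2\Phi(\beta)-1$ for every $x$. That assertion is false, so alternative (b) cannot be dropped.

Take $S=[0,\pi]$, $h=0$ and the smooth kernel $k(x,x')=\cos(x-x')$. Then $\mu_t(\pi)=-\mu_t(0)$, so $\mu_t$ has a zero in $S$. Also $f(x)=A\cos x+B\sin x$, where $(A,B)$ has a nondegenerate Gaussian posterior, so $\sigma_t>0$ everywhere. At every iteration, some point therefore has confidence $0$. Yet (3) and (4) hold together infinitely often, by Proposition 1 below.

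The inequality that the original proof derives, and that its accuracy theorem uses, is $a_T\le1/\beta$. Theorem 1 contains it. The accuracy theorem needs no correction.

**Definition 3** (after Bogunovic et al., 2016). Labels $(\hat H,\hat L,\hat M)$ are *$r$-accurate at $x$* if $f(x)>h$ when $x\in\hat H$, $f(x)<h$ when $x\in\hat L$, and $|f(x)-h|\le r$ when $x\in\hat M$.

**Theorem 2.** *Assume (3) and (4). For every $x\in S$, the labels of iteration $T$ are $2\epsilon$-accurate at $x$ with probability at least $2\Phi(\beta)-1$, given $D_{T-1}$.*

*Proof.* As in Ngo et al., consider the event $|f(x)-\mu_{T-1}(x)|\le\beta\sigma_{T-1}(x)$, whose posterior probability is at least $2\Phi(\beta)-1$. On this event, a label $\hat H_T$ or $\hat L_T$ is correct by definition. If $x\in\hat M_T$, then (b) holds, and

$$
|f(x)-h|\le|f(x)-\mu_{T-1}(x)|+|\mu_{T-1}(x)-h|\le2\beta\sigma_{T-1}(x)\le2\epsilon.\qquad\blacksquare
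$$

This completes the proof of the guarantee. Condition (4) is determined by $D_{T-1}$, so Theorem 2 also applies when the algorithm stops at the first $T$ satisfying both conditions.

### 4.3 Further results

We first show that such a $T$ exists, which was the purpose of the original grid argument. The bound on $\gamma_T$ uses the projection idea of Vakili et al. (2021).

**Proposition 1.** *If $\gamma_T=o(T)$, then in every infinite run $a_t(x_t)\to0$, and (3) and (4) hold together for infinitely many $T$. The hypothesis holds whenever $S$ is compact and $k$ is continuous.*

*Proof.* For each $s>0$, the conclusion of Lemma 1 fails for large $T$. So only finitely many $t$ have $\sigma_{t-1}(x_t)\ge s$, and $a_t(x_t)\le\sigma_{t-1}(x_t)/\epsilon\to0$.

If some $a_t(x_t)$ is zero, the posterior variance vanishes everywhere and all later terms are zero. Otherwise the sequence is positive and tends to zero, so it reaches a new minimum infinitely often. In both cases (4) holds infinitely often, while (3) holds for all large $T$.

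For the last claim, fix $\delta>0$. The set $\{k(x,\cdot):x\in S\}$ is compact in the reproducing kernel Hilbert space of $k$. It therefore lies within $\delta$ of a subspace of some finite dimension $m$. For any $T$ locations, projecting onto this subspace and its orthogonal complement gives $\sigma^{-2}K_T=U+V$. Here $U$ and $V$ are positive semidefinite, with $\operatorname{rank}U\le m$, $\operatorname{tr}U\le T/\sigma^2$ and $\operatorname{tr}V\le T\delta^2/\sigma^2$. By concavity of $\log\det$,

$$
\log\det(I+U+V)\le\log\det(I+U)+\operatorname{tr}\big((I+U)^{-1}V\big)\le m\log\Big(1+\frac T{\sigma^2}\Big)+\frac{T\delta^2}{\sigma^2}.
$$

As $\delta$ is arbitrary, $\gamma_T=o(T)$. $\blacksquare$

Condition (4) depends on the data, so it may fail at a budget chosen in advance. Lemma 1 also gives a guarantee without it.

**Theorem 3.** *Suppose that*

$$
2\gamma_T<T\log\Big(1+\frac{\epsilon^2}{4\beta^2\sigma^2}\Big).\tag{5}
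$$

*Then, for every fixed $n\ge T$ and $x\in S$, the labels of iteration $n$ are $2\epsilon$-accurate at $x$ with probability at least $2\Phi(\beta)-1$ over $f$ and the noise.*

*Proof.* By Lemma 1, there is a first $\tau\le T$ with $\sigma_{\tau-1}(x_\tau)<\epsilon/(2\beta)$. The event $\{\tau=t\}$ is determined by $D_{t-1}$. On this event $a_t(x)\le a_t(x_t)<1/(2\beta)$, that is,

$$
2\beta\sigma_{t-1}(x)<\max(\epsilon,|\mu_{t-1}(x)-h|).\tag{6}
$$

Put $q=\Phi(-\beta)$. Let $R$ be the probability, given $D_{n-1}$, that the labels of iteration $n$ are not $2\epsilon$-accurate at $x$. It suffices to show that $E[R\mid D_{t-1}]\le2q$ on $\{\tau=t\}$.

If $\beta\sigma_{t-1}(x)\le\epsilon$, then also $\beta\sigma_{n-1}(x)\le\epsilon$. So $x$ satisfies (a) or (b) at iteration $n$, and the proof of Theorem 2 gives $R\le2q$.

Otherwise (6) gives $|\mu_{t-1}(x)-h|>2\beta\sigma_{t-1}(x)$. By symmetry, assume $\mu_{t-1}(x)>h$. Let $p=P(f(x)\le h\mid D_{n-1})$. The tower property gives $E[p\mid D_{t-1}]\le\Phi(-2\beta)$. If $p<q$, then $x\in\hat H_n$ and $R=p$. If $p\ge q$, then $R\le1\le p/q$. Thus $R\le p/q$ in both cases, and

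$$
E[R\mid D_{t-1}]\le\frac{\Phi(-2\beta)}{q}\le2q.
$$

The last step uses $\Phi(0)\Phi(-2\beta)\le\Phi(-\beta)^2$, which holds because $\Phi$ is log-concave. $\blacksquare$

**Remark 2.** If $\epsilon\ge\beta$, then (a) or (b) holds at every iteration and no budget condition is needed. If $\epsilon<\beta$, strict concavity shows that (5) follows from $T/\gamma_T\ge4\beta^2C_1/\epsilon^2$.

When $\sigma\le1/5$ and $\epsilon\le\beta/2$, condition (3) alone implies (5). Indeed, put $u=\sigma^{-2}\ge25$ and $v=\epsilon^2/\beta^2\le1/4$. Expanding shows that $(1+u/16)^4>1+u$, so

$$
\log(1+uv/4)\ge4v\log(1+u/16)>v\log(1+u)\ge2\gamma_T/T.
$$

## 5. Conclusion

The guarantee for C2LSE follows from one chain of inequalities and one determinant. An unresolved point at iteration $T$ bounds all $T$ factors of the determinant from below, and the budget condition rules this out. The argument keeps the original constants, applies to every normalized kernel, and identifies exactly what can be claimed near the threshold. The same lemma gives convergence and a guarantee for budgets fixed in advance.
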